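# The Limits of Iterative Rounding for Minimum Cost Vertex Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative rounding gives a 2-approximation for minimum cost vertex connectivity when all requirements lie in $\{0,1,2\}$ (L. Fleischer, IPCO 2001). Earlier obstructions to the method become severe only as the maximum requirement $k$ grows, so they leave open whether it gives a constant factor for each fixed $k$. We settle this question.

If at most one pair has requirement above 2, then every nonzero basic solution of the residual linear program has a value of at least $1/2$, and the factor 2 survives. More generally, we obtain factor 2 for arbitrary element connectivity requirements combined with $\{0,1,2\}$ vertex connectivity requirements. With two pairs of requirement 3, the largest value can be $O(1/n)$, where $n$ is the number of vertices.

The algorithm fails along with its analysis. For every fixed $k\ge3$, rounding edges of largest value has worst-case ratio $\Theta(n)$, however ties are broken. For $k=3$, three pairs with positive requirement suffice. Rounding a random edge, chosen in proportion to its value, has worst-case ratio $\Omega(n^{1-\gamma})$ for every fixed $\gamma>0$.

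## 1 Introduction

Let $G=(V,E)$ be an undirected graph with $n$ vertices and nonnegative edge costs $c$. Each pair of vertices has an integer requirement $r_{uv}\ge0$, and $k$ denotes the largest requirement. The *minimum cost vertex connectivity problem (MCVC)* asks for a cheapest subgraph with $r_{uv}$ internally disjoint paths between $u$ and $v$, for all $u,v$. The requirements come from *types* if each vertex has a number $r_v$ and $r_{uv}=\min\{r_u,r_v\}$.

In the related *element connectivity* problem, a set $T$ of reliable vertices is given, and only pairs in $T$ have requirements. The paths for a pair may share vertices of $T$, but no edges or other vertices. The case $T=V$ is edge connectivity.

Jain [11] obtained a 2-approximation for edge connectivity by *iterative rounding*: solve a linear program, buy an edge of large value, and repeat. His analysis shows that some edge always has value at least $1/2$. Fleischer [8] proved the same for MCVC with $k\le2$. Fleischer, Jain and Williamson [9], and Cheriyan, Vempala and Vetta [5], proved it for element connectivity.

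Fleischer asked how far the method extends. She gave an instance with $2k$ vertices, of types 1 and $k$, in which the largest value is $1/k$. For uniform requirements, Aazami, Cheriyan and Laekhanukit [1] found basic solutions with all values $O(1/\sqrt k)$. These bounds tend to zero only when $k$ grows. The $k^{\Omega(1)}$ hardness of approximation [4] is also compatible with iterative rounding having a ratio that depends on $k$ alone.

Other methods achieve such ratios in special cases, including single-source requirements [14] and uniform requirements [2]. For general MCVC, Chuzhoy and Khanna [6] give an $O(k^3\log n)$-approximation.

In this paper we show that iterative rounding extends beyond $\{0,1,2\}$ by exactly one pair.

- If at most one pair has requirement above 2, the largest value is at least $1/2$. This follows from a common generalization of the 2-approximations in [8], [9] and [11].
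- With two pairs of requirement 3, the largest value can be $O(1/n)$. The same holds for types 1 and $k$, for every fixed $k\ge3$. This replaces the bound $1/k$ of [8] with one of the correct order in $n$.
- For every fixed $k\ge3$, the worst-case ratio of the algorithm itself is $\Theta(n)$.

The last statement needs more than a basic solution with small values, because one purchase can move the optimum to a nearly integral point. We build an instance on an expander whose optimum stays in place when every cost changes by a small constant. Buying an edge amounts to setting its cost to zero. The algorithm therefore sees the same fractional values through a linear number of purchases.

Our lower bounds concern the method. They are not integrality gaps or hardness results, and we give no new algorithm for general MCVC with $k\ge3$.

Section 2 defines the linear program and states the theorems. Section 3 proves the positive results, and Section 4 gives the examples. Section 5 discusses implementation.

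## 2 A 2-approximation and Its Limits

We treat vertex and element requirements together. Fix $T\subseteq V$. A *demand* is a pair $s,t$ with a positive integer requirement $\rho$. It is either a *vertex demand* or an *element demand*, and in the latter case $s,t\in T$. A pair may have demands of both kinds.

A *cut* is a map $P:V\to\{-1,0,1\}$ that takes both values $1$ and $-1$. Its *boundary* is $\partial P=P^{-1}(0)$. It *separates* $u$ and $v$ if $P(u)P(v)=-1$, and $\delta(P)$ is the set of edges whose ends it separates. Given $x\in[0,1]^E$, the *order* of $P$ is
$$\omega(P)=|\partial P|+x(\delta(P)).$$
We use this notation for all maps $V\to\{-1,0,1\}$. Every cut is *admissible* for a vertex demand. A cut is admissible for an element demand if its boundary avoids $T$.

Let $F$ be the set of edges already bought. The residual linear program is
$$
\begin{array}{lll}
\min & \sum_{e\notin F}c_ex_e\\
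\text{s.t.} & \omega(P)\ge\rho & \text{for each demand }(s,t,\rho)\text{ and each admissible }P\text{ separating }s,t,\\
& x_e=1 & \text{for }e\in F,\\
& 0\le x_e\le1 & \text{for }e\notin F.
\end{array}\qquad \mathbf{LP}(F)
$$
For vertex demands, this is the relaxation of [8]. By Menger's theorem, its integral solutions are the feasible subgraphs containing $F$. We assume that $G$ itself is feasible. The *largest value* of a solution is its maximum over $E\setminus F$, and the solution is *nonzero* if this value is positive.

**Iterative rounding.** Start with $F=\emptyset$. While $F$ is infeasible, find an optimal basic solution of $\mathbf{LP}(F)$, and add to $F$ one or more edges of $E\setminus F$ that attain the largest value.

**Lemma 1 (Jain [11]).** *If each edge has value at least $1/\alpha$ when it is bought, then the output costs at most $\alpha$ times the optimum of $\mathbf{LP}(\emptyset)$.*

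*Proof.* Suppose a round buys the set $B$. Raising its values to 1 gives a feasible solution of the next program, so the optimum falls by at least $c(B)/\alpha$. Sum over the rounds. □

**Theorem 1.** *Suppose that every vertex demand has requirement at most 2. The element demands are arbitrary. Then every nonzero basic solution of $\mathbf{LP}(F)$ has largest value at least $1/2$.*

When $T=\{s,t\}$, an element demand on $s,t$ has the same constraints as a vertex demand. This gives the second case of the following corollary.

**Corollary 1.** *Iterative rounding is a 2-approximation under the hypothesis of Theorem 1. In particular, it is a 2-approximation for MCVC when at most one pair has requirement above 2.* □

The remaining theorems concern MCVC.

**Theorem 2.** *If all requirements are at most $k$, then every nonzero basic solution of $\mathbf{LP}(F)$ has largest value at least $1/(6k^3n)$.*

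**Theorem 3.** *For every $N\ge1$ there are instances of the following two kinds. In each, if $F$ is the set of edges of cost zero, then $\mathbf{LP}(F)$ has a unique optimum, and it equals $1/(2N)$ on every other edge.*

*(a) For any $k\ge3$ and $0\le\ell\le k-2$: there are $k$ vertices of type $k$ and $3N$ vertices of type $\ell$.*

*(b) There are $4N+4$ vertices. Two pairs have requirement 3, and all other pairs have requirement 1.*

**Theorem 4.** *Let $k\ge3$ and $0\le\ell\le k-3$, and let $N\ge4$ be a power of two. There is an instance with $k$ vertices of type $k$ and $8N$ vertices of type $\ell$ on which every run of iterative rounding costs at least $N/20000$ times the integral optimum.*

Lemma 1 and Theorems 2 and 4 give our main conclusion.

**Corollary 2.** *For each fixed $k\ge3$, the worst-case ratio of iterative rounding on MCVC instances with at most $n$ vertices and requirements at most $k$ is $\Theta(n)$. This holds for every choice of optimal basic solutions and every rule for breaking ties.* □

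Another natural rule, in the spirit of [3], is *proportional rounding*. It first buys all edges of cost zero. In each round it then solves $\mathbf{LP}(F)$ and buys one edge of $E\setminus F$, chosen with probability proportional to its value.

**Theorem 5.** *Fix $k\ge3$, $0\le\ell\le k-3$ and an integer $j\ge2$. There is an infinite family of instances with types $\ell$ and $k$ on which proportional rounding costs $\Omega(n^{1-1/j})$ times the integral optimum, with probability $1-o(1)$.*

## 3 Uncrossing Lemmas and Proofs of Theorems 1 and 2

Until the proof of Theorem 2, assume that all vertex demands have requirement at most 2. Fix a feasible $x$, and let $E'=\{e:0<x_e<1\}$. Let $\chi(P)\in\mathbf R^{E'}$ be the incidence vector of $\delta(P)\cap E'$.

A cut is *tight* if one of its constraints holds with equality. We call the corresponding demand a *witness*. If $P$ is tight, then $x(\delta(P)\cap E')$ is an integer. If also $\chi(P)\ne0$, then $|\partial P|\le\omega(P)-1$.

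The four *corners* of cuts $P,Q$ are the pointwise minima
$$C_{\alpha\beta}=\min\{\alpha P,\beta Q\},\qquad \alpha,\beta\in\{+,-\}.$$
Corners that differ in both signs are *opposite*. A corner *contains* the vertices at which it has value 1. Its boundary lies in $\partial P\cup\partial Q$.

**Lemma 2.** *Let $a$ be the number of vertices with $(P,Q)=(-1,0)$, and $b$ the number with $(P,Q)=(0,-1)$. Then*
$$\omega(C_{++})+\omega(C_{--})\le\omega(P)+\omega(Q),\tag{1}$$
$$\omega(C_{++})+\omega(C_{+-})\le\omega(P)+2\omega(Q)-2a,\tag{2}$$
$$\omega(C_{++})\le\omega(P)+\omega(Q)-a-b.\tag{3}$$
*If one of these holds with equality, then it remains an equality with $\chi$ in place of $\omega$ and with the terms in $a,b$ omitted.*

*Proof.* We check that each inequality holds separately for every vertex and every edge. A vertex contributes equally to the two sides of (1). In (2), a vertex with $P=-1$ contributes zero to both sides. A vertex with $P=Q=0$ contributes 2 on the left and 3 on the right, and every other vertex contributes equally. In (3), a vertex with $P=-1$ or $Q=-1$ contributes zero to both sides. For the other vertices, use $\partial C_{++}\subseteq\partial P\cup\partial Q$.

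An edge that crosses a corner crosses $P$ or $Q$. If it crosses both corners in (1), its ends have values $(1,1)$ and $(-1,-1)$, so it crosses both $P$ and $Q$. If it crosses both corners in (2), its ends have values $(1,1)$ and $(1,-1)$, so it crosses $Q$.

Equality in the sum forces equality at every edge of positive value. □

The identity obtained from (2) is the additional uncrossing identity of Fleischer [8]. The next lemma uses it even when one of the two cuts has large order.

**Lemma 3 (Uncrossing Lemma).** *Let $P,Q$ be tight cuts with nonzero vectors. For some $\lambda,\mu\in\{1,2\}$, the vector $\lambda\chi(P)+\mu\chi(Q)$ is the sum of the vectors of one or two tight corners.*

*Proof.* Let $p=\omega(P)$ and $q=\omega(Q)$. Let $s,t$ be the pair of a witness for $P$, and $s',t'$ the pair of a witness for $Q$. A corner containing $s$ or $t$ separates these two vertices. Its order is therefore at least $p$ if it is admissible for that witness. The same holds for $s',t'$ and $q$.

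In each case below, these lower bounds force equality in Lemma 2, possibly after changing signs or exchanging $P$ and $Q$. The corners involved are then tight, and the lemma follows.

Name the cuts so that the witness of $Q$ is a vertex demand, unless both witnesses are element demands.

*Case 1: the witness of $Q$ is a vertex demand and $\partial Q\not\subseteq\partial P$.* Then $q=2$ and $\partial Q=\{z\}$, with $P(z)\ne0$. Choose signs and names so that
$$P(z)=-1,\qquad P(s)=Q(s)=1,\qquad Q(t')=-1.$$
Thus $a=1$ and $\partial C_{++}\subseteq\partial P$. In particular, $C_{++}$ is admissible for the witness of $P$, and $\omega(C_{++})\ge p$.

- If $P(t')=-1$, then $\omega(C_{--})\ge2$, and (1) is an equality.
- If $P(t')=1$, then $\omega(C_{+-})\ge2$, and (2) is an equality.
- If $P(t')=0$, then $b\ge1$, and (3) is an equality.

*Case 2: both witnesses are element demands, or the witness of $Q$ is a vertex demand and $\partial Q\subseteq\partial P$.* Now the boundary condition for both witnesses holds at every corner, and $Q(s),Q(t)\ne0$. Moreover,
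$$\text{if } s'\in\partial P\text{ or }t'\in\partial P,\text{ then } q\le2\le p.\tag{4}$$
Indeed, in that event the witnesses cannot both be element demands, and $p>|\partial P|\ge1$.

Suppose first that $Q(s)=Q(t)$. We may assume that this value is 1 and that $Q(t')=-1$. If $P(t')\ne0$, the corner containing $t'$ is opposite to one containing $s$ or $t$, and (1) is an equality. If $P(t')=0$, then (4), together with (2) for the exchanged cuts, gives
$$2p\le\omega(C_{++})+\omega(C_{-+})\le q+2p-2\le2p.$$

Suppose next that $Q(s)\ne Q(t)$. Then $s,t$ lie in opposite corners, so (1) gives $p\le q$. If $p=q$, we have equality in (1). If $p<q$, then (4) shows that $s',t'\notin\partial P$. They cannot lie in opposite corners, since that would give $2q\le p+q$. Hence $P(s')=P(t')$. One of $s,t$ has the other $P$-value, and its corner is opposite to the corner of $s'$ or $t'$. Again (1) is an equality. □

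Cuts $P,Q$ are *nested* if $\alpha P\le\beta Q$ pointwise for some signs $\alpha,\beta$. Otherwise they *cross*. The next two lemmas use standard arguments about separations; compare [7, Chapter 12].

**Lemma 4.** *The span of the vectors of tight cuts has a basis coming from pairwise nested tight cuts.*

*Proof.* We first show that if $P,Q$ cross and $L$ is nested with both, then $L$ is nested with all their corners. Write $\sigma L\le\alpha P$ and $\sigma'L\le\beta Q$. If $\sigma'=-\sigma$, then $-\beta Q\le\alpha P$, a contradiction. Hence $\sigma L\le C_{\alpha\beta}$. Every other corner is at most $-\alpha P$ or at most $-\beta Q$, and so at most $-\sigma L$.

Let $\mathcal L$ be a maximal nested family of tight cuts with nonzero vectors. Suppose that some tight cut has its vector outside the span of $\mathcal L$. Choose such a cut $P$ crossing as few members as possible. By maximality, it crosses some $Q\in\mathcal L$.

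Lemma 3 gives a tight corner whose vector is also outside the span. This corner is nested with $Q$ and with every member that is nested with $P$. This contradicts the choice of $P$. □

**Lemma 5.** *Let $\mathcal L$ be a nonempty family of pairwise nested cuts, no two equal or negatives of each other. After changing signs, the following hold.*

*(i) Any two members that take the value 1 at a common vertex are pointwise comparable.*

*(ii) The members can be identified with the edges of a tree so that, for each $e\in E$, the members crossed by $e$ form a path, possibly empty.*

*Proof.* Let $R$ be pointwise maximal among the members and their negatives. Each member $P$ satisfies $\alpha P\le R$ or $R\le-\alpha P$ for some sign $\alpha$. In the second case $R=-\alpha P$. So we can change signs to make every member at most $R$.

No two members now satisfy $-P\le Q$, since this would give $-R\le R$. Thus any two satisfy $P\le Q$, $Q\le P$ or $P\le-Q$. This proves (i).

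By (i), the members above a given member form a chain. Let the parent of $P\ne R$ be the least member strictly above it, and let the parent of $R$ be a new root. Identify each member with the tree edge to its parent.

Let $e=uv$. The members with $P(u)=1$ and $P(v)=-1$ form an initial segment of the chain $\{P:P(u)=1\}$, and hence a vertical path. The same holds with $u,v$ exchanged.

Suppose that both paths are nonempty, with respective top members $P$ and $Q$. Then $R(u)=R(v)=1$, so neither is $R$. The parent $P'$ of $P$ has $P'(u)=1$ and $P'(v)\ge0$. This excludes $P'\le Q$ and $P'\le-Q$, so $Q<P'$. By symmetry, $P$ and $Q$ have the same parent, and the two paths join there. □

*Proof of Theorem 1.* Suppose that $x$ is basic and nonzero, and that all its values outside $F$ are below $1/2$. The vectors of tight cuts span $\mathbf R^{E'}$. Lemma 4 gives a nested basis $\mathcal L$ with $|\mathcal L|=|E'|>0$. In the tree of Lemma 5, each $e\in E'$ corresponds to a nonempty path.

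We apply the fractional charging argument of Nagarajan, Ravi and Singh [13]. Each $e\in E'$ gives $x_e$ to each end of its path, and $1-2x_e$ to the highest node of the path. The total charge is $|E'|$.

For a nonroot node $P$, let $D=\chi(P)-\sum_Q\chi(Q)$, where $Q$ ranges over its children. The entry $D_e$ is $1$, $0$, $-1$ or $-2$. In these four cases, $P$ receives from $e$ the charge $x_e$, $0$, $1-x_e$ or $1-2x_e$, respectively.

The charge at $P$ therefore differs by an integer from the integer $\sum_eD_ex_e$. It is positive, because linear independence gives $D\ne0$. Hence each of the $|E'|$ nonroot nodes receives at least 1. The root also receives a positive charge, since $\chi(R)\ne0$. This is a contradiction. □

*Proof of Theorem 2.* By Theorem 1 we may assume $k\ge3$. We may also assume $E'\ne\emptyset$, since otherwise the largest value is 1. Choose $|E'|$ tight cuts with independent vectors, and a witness for each. Their boundaries have at most $k-1$ vertices.

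Following Chuzhoy and Khanna [6], put each vertex into $T$ independently with probability $1/k$. A chosen cut *survives* if its witness pair lies in $T$ and its boundary avoids $T$. This happens with probability at least $k^{-2}(1-1/k)^{k-1}\ge1/(3k^2)$. Fix a set $T$ for which at least $|E'|/(3k^2)$ cuts survive.

Keep only the demands inside $T$, and regard them as element demands. Then $x$ is still feasible, and the surviving cuts are still tight. By Lemma 4, there is a nested family of at least $|E'|/(3k^2)$ tight cuts with independent vectors.

Choose signs as in Lemma 5. The sets $P^{-1}(1)$ form a laminar family, so at most $2n$ of them are distinct. Members with the same set form a chain with strictly increasing boundaries, so there are at most $k$ of them. Hence $|E'|\le6k^3n$.

Finally, a tight cut with a nonzero vector has $x(\delta(P)\cap E')\ge1$. So some edge of $E'$ has value at least $1/|E'|$. □

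## 4 Examples and Counterexamples

Most of our examples share one construction. Let $J$ be a graph, called the *core*, in which some vertices carry a label from $\mathbf Z_3$. Form $G(J)$ as follows.

- Add a triangle on three *terminals* $a_0,a_1,a_2$.
- Join each vertex with label $i$ to $a_i$ by a *spoke*.
- Add $k-3$ *hubs*, each adjacent to every other vertex.

The triangle and the edges at hubs form the *frame*, and have cost zero. Terminals and hubs have type $k$, and core vertices have type $\ell$. As in the example of [8], the $k$ vertices of type $k$ form a clique of cost zero.

Let $J_i$ consist of $J$, the terminals $a_i,a_{i+1}$, and their spokes. We say that $x$ *carries commodity $i$* if $J_i$, with edge capacities $x$, admits a unit flow from $a_i$ to $a_{i+1}$.

**Lemma 6.** *Every feasible $x$ carries all three commodities. Conversely, suppose that $x\in[0,1]^E$ carries them and equals 1 on the frame. Then $x$ is feasible if $\ell\le k-3$. It is also feasible for $\ell=k-2$ if every core vertex is labelled and all spokes have value 1.*

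*Proof.* Extend an edge cut between $a_i$ and $a_{i+1}$ in $J_i$ by putting the hubs and $a_{i+2}$ in its boundary. The boundary has $k-2$ vertices, and the only frame edge crossing the cut is $a_ia_{i+1}$. Feasibility therefore requires capacity at least 1 in $J_i$.

For the converse, it suffices to give each pair a flow of the required value that respects $x$ and passes at most one unit through every other vertex.

Two vertices of type $k$ have $k-1$ disjoint paths in their clique. If both are terminals, an acyclic flow of their commodity supplies one more unit. For a terminal and a hub, use the terminal's spokes, which have total capacity at least 1, followed by edges to the hub. For two hubs, use a path through a core vertex.

A pair containing a core vertex has $k-3$ disjoint paths through, or ending at, the hubs. Under the last hypothesis it has one more, along spokes and triangle edges. If the other end is a hub, this path ends with the edge from a terminal to that hub. □

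In particular, the frame and three shortest paths give a 3-approximation for the instances $G(J)$ below.

*Proof of Theorem 3.* (a) Let $J$ be a cycle of length $3N$, labelled $0,1,2,0,1,2,\dots$ in order. Its edges have cost 1, and the spokes have cost 0.

The vertices with labels $i$ and $i+1$ divide $J$ into $2N$ arcs, each joining the two labels. By Lemma 6, $x$ is feasible for $\mathbf{LP}(F)$ exactly when, for each $i$,
$$\sum_{\text{arcs }A}\ \min_{e\in A}x_e\ \ge\ 1.\tag{5}$$
The constant vector $1/(2N)$ satisfies (5) and has cost $3/2$.

Now take any feasible $x$, replace each minimum in (5) by the average over the arc, and sum over $i$. Every edge lies in one arc of length 1 and two arcs of length 2, so we obtain $2x(J)\ge3$. Equality forces $x$ to be constant on every arc. Each vertex of $J$ is interior to an arc for some $i$, so equality forces $x$ to be constant on $J$.

(b) Take a cycle $b_0b_1b_2b_3$ of cost 0, and a cycle $J$ of $4N$ edges of cost 1 whose vertices are labelled cyclically modulo 4. Join each vertex with label $i$ to $b_i$ at cost 0. The two pairs $b_i,b_{i+2}$ have requirement 3. The edges of cost zero already meet all requirements of 1.

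The pair $b_i,b_{i+2}$ has two paths in the short cycle, and needs one further unit of flow avoiding $b_{i+1}$ and $b_{i+3}$. This is condition (5) for the $2N$ arcs between the labels $i$ and $i+2$. All these arcs have length 2, so $x(J)\ge2$. Applying this to both pairs shows, as before, that the constant vector $1/(2N)$ is the only feasible vector of cost 2. □

In these examples, conservation of flow forces adjacent edges to have equal values. Along a cycle, however, the values can drift at little cost. To prevent this, we enforce the same equalities on an expander.

Marcus, Spielman and Srivastava [12] construct, by repeated 2-lifts of $K_{4,4}$, a 4-regular bipartite graph $B$ with $N$ vertices on each side and second eigenvalue at most $2\sqrt3$. Here $N\ge4$ is any power of two. By the standard eigenvalue bound, every set $U$ of at most $N$ vertices is left by at least $(2-\sqrt3)|U|\ge|U|/4$ edges.

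Decompose $B$ into four perfect matchings, with colors $0,1,2$ and $*$. Keep each edge of color $*$ and give it cost 3. Replace each edge $ww'$ of color $j\in\mathbf Z_3$, where $w$ is on the left, by a path $w,u,v,w'$ with edge costs $6,7,6$. Give $u$ the label $j$ and $v$ the label $j+1$.

The resulting core $J$ has $8N$ vertices and $10N$ edges. Each label occurs $2N$ times. Give every spoke the cost $\varepsilon=1/5000$.

For each commodity $i$, define a potential $\pi_i$. It is 2 on the left side of $B$ and 3 on the right side. On the subdivided edges it is as follows.

| color | $w$ | $u$ | $v$ | $w'$ |
|---|---|---|---|---|
| $i$ | 2 | 0 | 5 | 3 |
| $i+1$ | 2 | 5 | 4 | 3 |
| $i+2$ | 2 | 1 | 0 | 3 |

For a core edge $e$, let $d_i(e)$ be the absolute difference of $\pi_i$ at its ends. The table gives four facts.

**(A)** We have $d_i(e)\ge1$ and $d_0(e)+d_1(e)+d_2(e)=c_e$.

**(B)** Vertices with label $i$ have potential 0, and those with label $i+1$ have potential 5.

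**(C)** A vertex with label $i+2$ has one lower and one higher neighbor in $J$.

**(D)** A vertex of $B$ has two lower and two higher neighbors in $J$. This splits its four core edges into two pairs. Color $*$ is paired with color $i+1$ on the left, and with color $i+2$ on the right. Thus the three commodities give all three splittings.

Put $\tau=1/(4N)$. Let $x^*$ equal $\tau$ on core edges, $2\tau$ on spokes, and 1 on the frame. Send $\tau$ units along every core edge in the direction of increasing $\pi_i$. By (B)–(D), this extends along the spokes to a flow of value $2N\cdot2\tau=1$ in $J_i$. Hence $x^*$ is feasible for $\ell\le k-3$. Its cost on the core is $60N\tau=15$.

**Lemma 7 (Stability Lemma).** *Let $x$ be feasible, and put $\Delta=\sum_{e\in E(J)}c_ex_e-15$. Then*
$$\sum_{e\in E(J)}|x_e-\tau|+\sum_{\text{spokes }e}(2\tau-x_e)^+\ \le\ 2500\,\Delta.$$

*Proof.* By Lemma 6, $x$ carries a unit flow of each commodity $i$. Let $f_i(e)$ be its signed value on the core edge $e$, measured in the direction of increasing $\pi_i$.

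Extend the potential by $\pi_i(a_i)=0$ and $\pi_i(a_{i+1})=5$. By (B), it does not change along the spokes of $J_i$, so $\sum_ed_i(e)f_i(e)=5$. Then (A) gives
$$\Delta=\sum_i\sum_{e\in E(J)}d_i(e)\,\bigl(x_e-f_i(e)\bigr),$$
and every term is nonnegative. Put $s(e)=\sum_i(x_e-f_i(e))$. For a core vertex $w$, let $s(w)$ be the sum of $s(e)$ over its core edges. Then
$$\sum_es(e)\le\Delta,\qquad\sum_ws(w)\le2\Delta.$$

*Adjacent edges have nearly equal values.* We claim that
$$|x_e-x_{e'}|\le s(w)\quad\text{for any core edges }e,e'\text{ at }w.\tag{6}$$
If $w$ has label $i+2$, then its spoke is absent from $J_i$. By (C) we have $f_i(e)=f_i(e')$, and (6) follows. If $w$ is a vertex of $B$, let $h,h'$ be its other two core edges. Conservation of flow and (D) give
$$|x_e+x_h-x_{e'}-x_{h'}|\le s(w),\qquad |x_e+x_{h'}-x_{e'}-x_h|\le s(w).$$
Adding the two expressions proves (6).

*All core edges have nearly equal values.* For $w\in V(B)$, let $y(w)$ be the value of its edge of color $*$. For $ww'\in E(B)$, let $S(ww')$ be the sum of $s$ over the vertices of the corresponding path in $J$. Each core vertex lies on at most four such paths, so $\sum S(ww')\le8\Delta$. By (6), the number $y(w')$ and the values of all edges on the path lie within $S(ww')$ of $y(w)$.

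Let $m$ be a median of $y$. Apply expansion to the sets $\{y>\theta\}$ for $\theta>m$ and $\{y<\theta\}$ for $\theta<m$, and integrate over $\theta$. This gives
$$\sum_{w\in V(B)}|y(w)-m|\le4\sum_{ww'\in E(B)}|y(w)-y(w')|\le32\Delta.$$
Compare each core edge with the left end of its path. A path has at most three edges, and a left vertex accounts for ten edges. Hence
$$\sum_{e\in E(J)}|x_e-m|\le3\cdot8\Delta+10\cdot32\Delta=344\Delta.\tag{7}$$

*The common value is close to $\tau$.* Let $w$ have label $i$ and core edges $e,e'$. Commodity $i$ sends $g_w=f_i(e)+f_i(e')$ along its spoke, so that spoke has value at least $g_w$. Each core edge has at most two labelled ends, so (7) gives
$$\sum_w|g_w-2m|\le2(344\Delta+\Delta)=690\Delta.$$
The $6N$ numbers $g_w$ sum to $3=12N\tau$. It follows that $12N|m-\tau|\le690\Delta$. Therefore
$$\sum_{e\in E(J)}|x_e-\tau|\le344\Delta+575\Delta,\qquad
\sum_{\text{spokes }e}(2\tau-x_e)^+\le\sum_w|g_w-2\tau|\le1380\Delta.$$
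These bounds sum to at most $2500\Delta$. □

**Corollary 3.** *Let $c'$ be zero on the frame, between 0 and $\varepsilon$ on each spoke, and within $\varepsilon$ of $c$ on each core edge. Then $x^*$ minimizes $c'$ over the feasible region of $\mathbf{LP}(\emptyset)$. Every minimizer agrees with $x^*$ on the core and on all spokes of positive $c'$-cost.*

*Proof.* For feasible $x$, Lemma 7 gives
$$c'x-c'x^*\ \ge\ \Delta-2500\,\varepsilon\Delta+\sum_{\text{spokes }e}c'_e(x_e-2\tau)^+ .$$
Since $2500\,\varepsilon=1/2$, the right side is nonnegative. If it is zero, then $\Delta=0$ and no spoke of positive cost exceeds $2\tau$. By Lemma 7, all core edges then equal $\tau$ and all spokes are at least $2\tau$. □

*Proof of Theorem 4.* Suppose that $F$ contains only frame edges and spokes, and misses some spoke. Then $F$ is infeasible. Let $c'$ be obtained from $c$ by setting the costs of $F$ to zero.

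Raising $x^*$ to 1 on $F$ does not change its $c'$-cost. So every optimal solution of $\mathbf{LP}(F)$ is a minimizer in Corollary 3. It gives the core edges value $\tau$ and the remaining spokes value $2\tau$. Hence this round buys no core edge.

By induction, the algorithm buys all $6N$ spokes, at cost $6N\varepsilon$. On the other hand, take the frame and one middle edge $uv$ of each color $0,1,2$, together with the six spokes at their ends. This subgraph is feasible by Lemma 6, and costs $21+6\varepsilon<22$. The ratio is at least $6N\varepsilon/22\ge N/20000$. □

*Proof of Theorem 5.* Let $q=\lceil7j/\varepsilon\rceil$. Subdivide each edge of $J$ into $q$ *pieces* of equal cost, using unlabelled vertices. Build the instance on this new core. It has $n=\Theta(N)$ vertices, and its integral optimum is below 22.

Call $F$ *sparse* if it contains the frame and at most $j$ pieces of each edge of $J$. For sparse $F$, let $c'_e$ be the cost of the unbought pieces of $e\in E(J)$, and give bought spokes cost zero. Since $7j/q\le\varepsilon$, these costs satisfy the hypothesis of Corollary 3.

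Given a feasible solution of $\mathbf{LP}(F)$, assign to each edge of $J$ the minimum value of its pieces. By Lemma 6, the result is feasible for $G(J)$. Its $c'$-cost is at most the objective value of the given solution. Conversely, the value $c'x^*$ is attained by giving unbought pieces value $\tau$ and unbought spokes value $2\tau$. By Corollary 3, this is the unique optimum of $\mathbf{LP}(F)$.

Thus, while $F$ is sparse, the algorithm has not finished. Each round picks a piece of a given edge of $J$ with probability at most $q/(10N(q-j))\le1/N$. Let $M=\lfloor N^{1-1/j}\rfloor$. The probability that $F$ stops being sparse within $M$ rounds is at most
$$10N\binom{M}{j+1}N^{-(j+1)}\le10N^{-1/j}.$$
Otherwise the algorithm makes at least $M$ purchases, each of cost at least $\min\{\varepsilon,3/q\}$. □

## 5 Algorithmic Details

The algorithm of Corollary 1 runs in polynomial time, by the same means as in [8, 9]. To test a demand $(s,t,\rho)$, give each edge capacity $x_e$ and each vertex other than $s,t$ capacity 1. For an element demand, give the vertices of $T$ infinite capacity instead. A maximum flow computation then either verifies all constraints of the demand or finds a violated one.

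With this separation routine, the ellipsoid method finds an optimal basic solution of $\mathbf{LP}(F)$ in polynomial time [10]. Every round buys an edge, so there are at most $|E|$ rounds.
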